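# Exact Precision of Solutions with $k$ Types of Items for the Unbounded Subset Sum Problem and for Knapsack Problems with $k+2$ Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the optimal value of a one-dimensional integer knapsack problem can be lost if at most $k$ types of items may be used? We answer this question exactly, for every $k\ge1$, in two settings. For the unbounded subset sum problem with any number $n>k$ of variables, the guaranteed precision is $1-1/(2^{k+1}-1)$. For arbitrary objective functions and $n=k+2$, the same formula holds when $k\ge4$, while for $k=1,2,3$ the precision is $3/5$, $21/25$ and $27/29$. As a consequence, for arbitrary objective functions, $k\ge4$ and any $n>k$, the worst relative error is determined within a factor of $4/3$.

## 1 Introduction

Kohli and Krishnamurti [5] and Chirkov and Shevchenko [3] found the worst ratio between the best knapsack solution with one type of items and the optimal solution. Chirkov, Gribanov and Zolotykh [2] extended this formula to any number of constraints. For solutions with $k\ge2$ types, they report only lower and upper bounds, even for a single constraint.

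This ratio is the guarantee of any method that searches only among solutions of small support. For one constraint, the pigeonhole principle shows that a solution with $N$ types can give up one of them at a relative cost of $1/(2^N-1)$. The difficulty is to decide whether the costs of successive removals add up.

We prove that for the subset sum problem they do not: in the worst case, passing from any number of types to $k$ costs no more than passing from $k+1$ to $k$. For an arbitrary objective function we find the exact worst cost of passing from $k+2$ types to $k$. It exceeds the cost of the last removal only for $k\le3$. For $k\ge4$, this narrows the gap between the elementary bounds on the error in the general problem from a factor of about $2$ to a factor of $4/3$. We do not close the remaining gap.

## 2 Definitions

Given weights $a_j>0$, values $c_j\ge0$ and a capacity $b$, the *integer knapsack problem* is
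$$
cx\to\max\qquad\text{s.t. } ax\le b,\quad x\in\mathbb Z_+^n .
$$
If $c=a$, it is the *unbounded subset sum problem*. Let $V$ be the optimal value; we assume $V>0$. Let $V_k$ be the maximum of $cx$ over feasible points with at most $k$ non-zero coordinates. The *guaranteed precision* is
$$
\alpha_n^{(k)}=\inf_{a,b,c}\frac{V_k}{V}.
$$
We write $\beta_n^{(k)}$ for the same infimum over problems with $c=a$. Both quantities equal $1$ for $n\le k$.

The symbols $\mathbf 1$, $\mathbf 1_S$ and $e_j$ denote the all-ones vector, the indicator of a set $S$ and a unit vector. Inequalities between vectors are coordinatewise.

## 3 Previous work

By [3,5], the numbers $\alpha_n^{(1)}$ are $1,\ 2/3,\ 3/5,\ 42/71,\dots$, with limit $0.59135\ldots$ The worst problems come from Sylvester's sequence $2,3,7,43,\dots$ For $m$ constraints the limit is divided by $m$ [2].

Bounds for $k\ge2$ were obtained in [3]. Lemma 2 below and the first example in Lemma 8 give, for $n>k$,
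$$
\frac1{2^{k+1}-1}\le 1-\alpha_n^{(k)}\le\frac1{2^k}, \tag{1}
$$
with equality on the left for $n=k+1$. We know [3] only through its description in [2]. We regard these elementary facts as known and claim no novelty for them.

Three ideas in our proofs come from earlier work. Eisenbrand and Shmonin [4] reduce the support of a solution by exchanging two subsets of it. Kuhlmann, Oertel and Weismantel [6] apply the pigeonhole principle modulo the smallest weight $a_1$. They approximate every representable number by $k$ weights with error at most $(2^{1-k}-2^{1-n})a_1$. Their approximation may exceed the target, so it need not be feasible for the knapsack problem, but the circle of residues in Lemma 4 builds on their idea. Finally, Lemma 7 uses the random permutation proof of Bollobás's set-pair inequality [1], which follows Lubell [7].

## 4 Preliminaries

Call a problem *reduced* if $b=a\mathbf 1$, the point $\mathbf 1$ is optimal, and the weights are linearly independent over $\mathbb Q$.

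**Lemma 1.** *Suppose that $V_N$ is attained at a point with exactly $N$ non-zero coordinates. Then there is a reduced problem with $N$ variables and optimal value $V_N$ in which, for every $k$, solutions with at most $k$ types have value at most $V_k$.*

*Proof.* Let $x$ be such a point. For each $j$ with $x_j>0$, take an item of weight $a_jx_j$ and value $c_jx_j$, and let the capacity be the total weight. Every feasible point of the new problem gives a feasible point of the old one with the same value and number of types.

Now perturb the weights to make them independent, keeping the capacity equal to their sum. Under small perturbations all feasible points stay in a fixed finite set, and strict inequalities persist. Hence no infeasible point becomes feasible. ∎

For an integer vector $d\le\mathbf 1$, we call $ad$ its *weight* and $cd$ its *loss*. Its *heads* are the items with $d_j=1$, and its *tail* is the set of items with $d_j<0$. In a reduced problem, $ad\ge0$ means that $\mathbf 1-d$ is feasible, and this point does not use the heads of $d$. In particular,
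$$
d\le\mathbf 1,\quad ad\ge0\quad\Longrightarrow\quad cd\ge0. \tag{2}
$$
So a heavier item never has a smaller value.

A *swap* is a vector with entries $0,\pm1$ and positive weight. It is *simple* if it has exactly one head. That head is then heavier than every item of the tail.

Let $I$ be a set of items of a reduced problem, and list its subsets by increasing weight. The *steps of $I$* are the swaps $\mathbf 1_T-\mathbf 1_S$, where $T$ immediately follows $S$. Counted with repetitions, there are $2^{|I|}-1$ steps, and their sum is $\mathbf 1_I$. A vector with $q$ non-zero entries occurs among them at most $2^{|I|-q}$ times.

**Lemma 2.** *For every $N\ge1$ we have $V_N-V_{N-1}\le V_N/(2^N-1)$.*

*Proof.* If $V_N>V_{N-1}$, pass to the problem of Lemma 1. Each of the $2^N-1$ steps of the full item set has a head, so its loss is at least $V_N-V_{N-1}$. The losses sum to $V_N$. ∎

**Lemma 3.** *Let $d,d'$ be simple steps of $I$ with $ad>ad'$. If the head of neither lies in the tail of the other, then $d-d'$ is a swap with at least two heads.*

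*Proof.* Clearly $d-d'$ is a swap. If it is simple, then $d=\mathbf 1_T-\mathbf 1_S$ is a sum $g+h$ of two simple swaps. Name them so that $h$ has the same head $i$ as $d$, and let $j$ be the head of $g$. Then $i\notin S$, and all items of both tails, except possibly $j$, lie in $S$.

If $j\notin S$, then $\mathbf 1_S+g$ is the indicator of a subset of $I$. If $j\in S$, then $\mathbf 1_S+h$ is. In either case this subset lies strictly between $S$ and $T$ in weight, a contradiction. ∎

## 5 The main results

**Theorem 1.** *For all $k\ge1$ and $n>k$,*
$$
\beta_n^{(k)}=1-\frac1{2^{k+1}-1}.
$$

Put $M_1=5/2$, $M_2=25/4$, $M_3=29/2$, and $M_k=2^{k+1}-1$ for $k\ge4$.

**Theorem 2.** *For every $k\ge1$ and every integer knapsack problem,*
$$
V_{k+2}-V_k\le V_{k+2}/M_k. \tag{3}
$$
*Moreover, $\alpha_{k+2}^{(k)}=1-1/M_k$.*

**Table 1.** The exact values for small $k$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
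|---|---|---|---|---|---|
| $\beta_n^{(k)}$, $n>k$ | $2/3$ | $6/7$ | $14/15$ | $30/31$ | $62/63$ |
| $\alpha_{k+2}^{(k)}$ | $3/5$ | $21/25$ | $27/29$ | $30/31$ | $62/63$ |

Lemma 4 gives the lower bound in Theorem 1, and Lemmas 5–7 give (3). Lemma 8 supplies the matching examples.

### 5.1 The lower bound for the subset sum problem

**Lemma 4.** *If $c=a$ and $k\ge1$, then $V-V_k\le V/(2^{k+1}-1)$.*

*Proof.* Scale the problem so that $V=2^{k+1}-1$, and suppose that $V-V_k>1$. By Lemma 2,
$$
\ell:=V-V_{k+1}\le\sum_{N\ge k+2}\frac{2^{k+1}-1}{2^N-1}<1 .
$$
Hence a point $x$ attaining $V_{k+1}$ has exactly $k+1$ non-zero coordinates. Let $w_0\le\dots\le w_k$ be the corresponding numbers $a_jx_j$; their sum is $V-\ell$. No combination of at most $k$ types has weight in $[V-1,V]$. Therefore
$$
wd\notin[-\ell,\,1-\ell]\quad\text{for every integer vector } d\le\mathbf 1\text{ with a head}. \tag{4}
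$$
Put $\eta=\min(\ell,1-\ell)$, and write $w(S)$ for a subset sum. By (4), all subset sums are distinct.

First place the $2^k$ sums $w(S)$, $S\subseteq\{1,\dots,k\}$, on the circle $\mathbb R/w_0\mathbb Z$. They remain distinct, since $w(T)-w(S)=iw_0$ with $i\ge1$ would contradict (4). Let $T$ follow $S$ in the positive direction, at distance $g\in(0,w_0)$.

- If $w(T)>w(S)$, then $\mathbf 1_T-\mathbf 1_S-ie_0$ has weight $g$ for some integer $i\ge0$. By (4), $g>1-\ell$.
- If $w(T)<w(S)$, then $\mathbf 1_S-\mathbf 1_T-ie_0$ has weight $-g$ for some integer $i\ge1$. By (4), $g>\ell$.

Both cases occur on a full turn around the circle. Hence
$$
w_0>(2^k-1)\eta+(1-\eta)\ge1 .
$$

Next place all $2^{k+1}$ subset sums on the line. Let $d=\mathbf 1_T-\mathbf 1_S$ join two consecutive ones. By (4), $wd>1-\ell$. Also $wd>\ell$: if $d$ has a non-empty tail, apply (4) to $-d$, and otherwise $wd\ge w_0>1$. So every gap exceeds $1-\eta$.

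The first and the last gaps equal $w_0$. Consequently
$$
V-\ell>2w_0+(2^{k+1}-3)(1-\eta)>(2^{k+1}-2)\eta+(2^{k+1}-1)(1-\eta)=V-\eta .
$$
This contradicts $\eta\le\ell$. ∎

### 5.2 The lower bound for removing two types

If $V_{k+2}=V_{k+1}$, then (3) follows from Lemma 2. Otherwise pass to a reduced problem with $k+2$ items, and scale the values so that $V_{k+2}-V_k=1$. Then
$$
d\le\mathbf 1,\quad ad\ge0,\quad d\text{ has at least two heads}\quad\Longrightarrow\quad cd\ge1. \tag{5}
$$
We must prove $c\mathbf 1\ge M_k$. Note that, by (5), the steps in Lemma 3 satisfy $cd\ge cd'+1$.

Call an item *cheap* if its value is less than $1$, and a step *cheap* if its loss is less than $1$. By (5), cheap steps are simple. We distinguish cases by the number of cheap items.

**Lemma 5.** *If no item is cheap, then $c\mathbf 1\ge2^{k+1}-1$.*

*Proof.* Consider the steps of the set of all items. Every cheap step has a non-empty tail. By Lemma 3, of any two distinct cheap steps, one has its head in the tail of the other.

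List the distinct cheap steps as $d_1,d_2,\dots$ by increasing weight of their heads. The tail of $d_t$ contains all earlier heads. So $d_t$ occurs at most $2^{k+2}\omega_t$ times, where $\omega_1=1/4$ and $\omega_t=2^{-t}$ for $t\ge2$.

Put $p_t=cd_t$, and $p_t=1$ beyond the end of the list. The vector $2d_t+d_{t+1}$ is at most $\mathbf 1$ and has two heads. Thus $2p_t+p_{t+1}\ge1$ for all $t$, and
$$
\sum_{t\ge1}\omega_tp_t=\sum_{t\ge1}2^{-t-2}(2p_t+p_{t+1})\ge\frac14 .
$$
Since $\sum_t\omega_t=3/4$, summing the losses of all steps gives
$$
c\mathbf 1\ge 2^{k+2}-1-2^{k+2}\sum_{t\ge1}\omega_t(1-p_t)\ge2^{k+1}-1. \qquad∎
$$

**Lemma 6.** *If exactly one item is cheap, then $c\mathbf 1\ge2^{k+1}-1$.*

*Proof.* The cheap item $u$ is the lightest. Scale the weights so that $a_u=1$. Put $\sigma=c_u$ and $K=2^{k+1}$, and let $I$ consist of the other items.

Let $d\le\mathbf 1$ be an integer vector supported on $I$. Applying (2) and (5) to $d-\lfloor ad\rfloor e_u$ and to $d+e_u$, we get
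$$
ad\ge0\ \Longrightarrow\ cd\ge\sigma\lfloor ad\rfloor,\ \text{ and }\ cd\ge1+\sigma\lfloor ad\rfloor\ \text{ if $d$ has at least two heads}; \tag{6}
$$
$$
ad\ge-1,\quad d\text{ has a head}\ \Longrightarrow\ cd\ge1-\sigma. \tag{7}
$$

Every step $d$ of $I$ has $ad>1$. Otherwise $d$ has a non-empty tail, and $e_u-d$ violates (5). Hence every step has loss at least $\max(\sigma,1-\sigma)$, and every non-simple step has loss at least $1+\sigma$.

Let $E$ be the sum of $cd-1$ over all steps of $I$, with repetitions. As $c\mathbf 1=\sigma+K-1+E$, it suffices to prove $E\ge-\sigma$. We may assume that a cheap step exists. Choose one, $g$, with the lightest head $j$, and put $p=cg$. Its tail is non-empty, so it occurs $\nu\le K/4$ times.

Split the steps different from $g$ into the class $A$ with $d_j=-1$ and the class $B$ with $d_j\ge0$. Along the list of subsets, $j$ enters once more than it leaves. Hence $\nu-1\le|A|\le K/2-1$, and so $|B|\ge K/4$.

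*Steps in $B$.* We claim that every $d\in B$ satisfies one of the following:

1. $cd\ge p+1$;
2. $cd\ge1+2\sigma$;
3. $d$ is simple, its head lies in the tail of $g$, and $ad>ag+1$.

Indeed, $g-d\le\mathbf 1$. If this vector has no head, then $d-g$ is non-negative and non-zero, which gives case 1. If it has a head, then $ad>ag+1>2$, since otherwise (7) gives $cd\le p-1+\sigma<\sigma$. Now a non-simple $d$ falls into case 2 by (6). A simple $d$ falls into case 3 or, by Lemma 3, into case 1.

In particular, no step in $B$ is cheap. In case 3 this follows from the choice of $g$.

*Steps in $A$.* If all of them have loss at least $2-p$, then $E\ge-(1-p)\ge-\sigma$. So let $h\in A$ have the least loss $r$, and assume $r<2-p\le1+\sigma$. Then $h$ is simple, and $h-g\le\mathbf 1$ has a head. We have
$$
p+r+\min(p,r)\ge2. \tag{8}
$$
To see this, first suppose that $ah\ge ag-1$. Then (7) gives $r\ge p+1-\sigma\ge1$, and $p\ge1/2$. Otherwise $ag>2$, so $p\ge2\sigma$, and the other two terms in (8) are each at least $1-\sigma$.

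The same use of (7) shows that every cheap $h'\in A$ has $ah'<ag-1$. It follows that $A$ contains at most one distinct cheap vector. For suppose that $h',h''$ are two of them. By Lemma 3 we may assume that the head of $h'$ lies in the tail of $h''$. Then $g+h''-h'\le\mathbf 1$ has weight greater than $2$, and its heads include $j$ and the head of $h''$. Its loss is less than $1+\sigma$, contrary to (6).

*Compensation.* We show that every $d\in B$ satisfies
$$
cd\ge3-p-r. \tag{9}
$$
In case 1 use (8), and in case 2 use $p,r\ge1-\sigma$. In case 3, let $i$ be the head of $d$. It is lighter than the head of $h$.

If $i$ is not in the tail of $h$, Lemma 3 gives $|cd-r|\ge1$. Since $cd\ge1$ and $r<2$, we get $cd\ge r+1$, and (8) applies.

If $i$ is in the tail of $h$, then $d+h-g\le\mathbf 1$ has weight greater than $2$, and its heads include $i$ and the head of $h$. By (6), $cd\ge1+2\sigma+p-r\ge3-p-r$. This proves (9).

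Recall that $2-p-r>0$. If $r\ge1$, then
$$
E\ge\nu(p-1)+(\nu-1)(r-1)+\nu(2-p-r)=1-r\ge-\sigma .
$$
If $r<1$, then $g$ and $h$ are the only cheap steps, and each occurs at most $K/4$ times. Now (9) and $|B|\ge K/4$ give $E\ge0$. ∎

**Lemma 7.** *If at least two items are cheap, then $c\mathbf 1\ge M_k$.*

*Proof.* Let $u,v$ be the two lightest items, with $a_u=1$ and $a_v=t>1$. The number $t$ is irrational. Put $\sigma=c_u$, $\rho=c_v$ and $s=\sigma+\rho$. Then $\sigma\le\rho<1$, and $s\ge1$ by (5). Let $I$ consist of the other $k$ items.

The *room* of a vector $d$ supported on $I$ is $R=1+t+ad$. This is the capacity freed by applying $d$ and removing $u$ and $v$. Fill it with copies of $u$ alone or of $v$ alone. If $d\le\mathbf 1$ has a head and $R\ge0$, then (5) gives
$$
cd\ge1-s+\max\bigl(\sigma\lfloor R\rfloor,\ \rho\lfloor R/t\rfloor\bigr). \tag{10}
$$

Every swap $d$ on $I$ has weight greater than $1+t$. Otherwise (5), applied to $e_u+e_v-d$, gives $cd\le s-1$, whereas (10) gives $cd\ge1-s+2\sigma>s-1$. Write $ad=1+t+\xi(d)$ with $\xi(d)>0$. The vector $d-e_u-e_v$ shows that $cd\ge s$, and that $cd\ge1+s$ if $d$ is not simple. In particular, every item of $I$ has weight greater than $1+t$ and value at least $s$.

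A step $d$ of $I$ has room $2+2t+\xi(d)$. A difference $d-d'$ of steps has room $1+t+\xi(d)-\xi(d')$. Define $\xi_0,\lambda,\gamma,\mu$ as follows.

| range of $t$ | $\xi_0$ | $\lambda-(1-s)$ | $\gamma-(1-s)$ | $\mu-(1-s)$ |
|---|---|---|---|---|
| $1<t<3/2$ | $2t-2$ | $\max(3\rho,4\sigma)$ | $\rho$ | $\max(4\rho,6\sigma)$ |
| $3/2<t<2$ | $2t-2$ | $\max(3\rho,5\sigma)$ | $\sigma$ | $\max(4\rho,6\sigma)$ |
| $t>2$ | $t-2$ | $\max(2\rho,6\sigma)$ | $3\sigma$ | $\max(3\rho,9\sigma)$ |

Call a step *short* if it is simple and $\xi(d)<\xi_0$. From (10) we obtain the following facts about steps.

- **(a)** Every step has $cd\ge\lambda$.
- **(b)** A step that is not short has $cd\ge1+s$. For simple steps, use $4\rho\ge2s$ when $t<2$, and $\max(3\rho,6\sigma)\ge2s$ when $t>2$.
- **(c)** If $d'$ is short and $d-d'\le\mathbf 1$ has a head, then $cd\ge cd'+\gamma$.
- **(d)** If $\xi(d)>1+t$, then $cd\ge\mu$.

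Bounding each maximum by a convex combination of its arguments gives
$$
2\mu+\lambda\ge3+3s,\qquad 2\lambda+\gamma\ge3+s\ \ (t<2),\qquad 3\lambda+2\gamma\ge5+s\ \ (t>2).
$$

If all steps have loss at least $2$, then $c\mathbf 1\ge s+2(2^k-1)\ge M_k$. So let $g$ be a step with $cg<2$. It is short, and $\varepsilon:=2-\lambda>0$. Since $s\ge1$, the last three inequalities give
$$
\mu\ge2+\frac\varepsilon2,\qquad\lambda+\gamma\ge2+\frac\varepsilon2,\qquad\text{and}\quad\lambda+\gamma\ge2+\varepsilon\ \text{ if } t<2. \tag{11}
$$

**Case A: the tail $U$ of $g$ is non-empty.** Let $j$ be the head of $g$. Call a step *crossing* if it has a head in $U$ and has $j$ in its tail. Such a step is not simple, so its loss is at least $2$. We claim that every non-crossing step $d\ne g$ has loss at least $2+\varepsilon/2$.

Suppose first that $d$ has no head in $U$. Then $d-g\le\mathbf 1$. This vector has a head, since otherwise $cg\ge cd+s\ge2$. The claim follows from (c) and (11).

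Suppose next that $j$ is not in the tail of $d$. Then $g-d\le\mathbf 1$. If $\xi(d)\le1+t$, this vector has weight greater than $-1-t$, so it has a head and positive room. For short $d$, (c) then gives $cg\ge\lambda+\gamma>2$. For other $d$, (10) and (b) give $cg\ge2$. Both are impossible. Hence $\xi(d)>1+t$, and the claim follows from (d) and (11).

The step $g$ occurs $\nu\le2^{k-1-|U|}$ times. Let $L$ be the number of non-crossing steps different from $g$.

If $U=\{i\}$, then $g$ and the crossing steps join subsets that contain exactly one of $i,j$. There are $2^{k-1}$ such subsets, hence at most $2^{k-1}-1$ such steps. So $L\ge2^{k-1}\ge2\nu$.

If $|U|\ge2$, note that a crossing step starts at a subset containing $j$ but not all of $U$. There are $2^{k-1}-2^{k-1-|U|}$ such subsets. So $L\ge2^{k-1}-1\ge2^{k-2}\ge2\nu$.

In both situations the average loss of a step is at least $2$, and $c\mathbf 1\ge2^{k+1}-1$.

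**Case B: $g=e_w$ for an item $w$.** Every step $D$ of $I'=I\setminus\{w\}$ is heavier than $w$. Otherwise $e_w$ is the sum of the swaps $D$ and $e_w-D$, and $c_w\ge2s\ge2$. Hence the steps of $I$ are $2^{k-1}$ copies of $e_w$ and the $2^{k-1}-1$ vectors $D-e_w$, which we call *carries*. For each carry $d$, the vector $d-g\le\mathbf 1$ has a head and positive room.

*Subcase B1: $t<2$.* By (c) and (11), every carry has loss at least $2+\varepsilon$. Thus $c\mathbf 1\ge2^{k+1}-1-\varepsilon$. Since $\lambda\ge1-s+3\rho\ge3/2$, this settles $k\le3$.

For $k\ge4$ it suffices to find one carry with loss at least $2+2\varepsilon$. Let $z$ be the lightest item of $I'$, let $d'=e_z-e_w$, and let $d$ be a different carry. Then $d-d'\le\mathbf 1$ has a head. The rooms $R_1$ of $d'-g$ and $R_2$ of $d-d'$ satisfy $R_1+R_2>2+2t-\xi_0=4$.

If $R_2\ge0$, then $\lfloor R_1\rfloor+\lfloor R_2\rfloor\ge3$, and (10) gives $cd\ge\lambda+2(1-s)+3\sigma$. If $R_2<0$, then $R_1>4$, and the same bound holds for $cd'$. Finally,
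$$
3\lambda+2(1-s)+3\sigma\ge5(1-s)+6\rho+7\sigma\ge6,
$$
so this bound is at least $6-2\lambda=2+2\varepsilon$.

*Subcase B2: $t>2$.* For $k=1$ we have $c\mathbf 1\ge s+\lambda=1+\max(2\rho,6\sigma)\ge5/2$. Let $k\ge2$, and put
$$
\tau=\min(\sigma,\rho/3),\qquad \Lambda=\lambda+2(1-s)+6\tau .
$$
For a carry $d$, put $i(d)=\min(3,\lfloor\xi(d)\rfloor)$ and $\varphi(d)=\max(0,\Lambda-cd)$. The room of $d-g$ exceeds $3+\xi(d)$, so
$$
cd\ge\lambda+(1-s)+(3+i(d))\tau,\qquad\varphi(d)\le(3-i(d))\tau. \tag{12}
$$

Let $d,d'$ be distinct carries with $\varphi(d),\varphi(d')>0$ and $d-d'\le\mathbf 1$. Then $\xi(d),\xi(d')<3<1+t$, so $d-d'$ has a head and positive room. If $i(d')=0$, this room exceeds $t$, and (10) and (12) give $cd\ge\Lambda$, a contradiction. Hence $i(d')\ge1$. Moreover, the room exceeds $2+i(d)-i(d')$, so $cd\ge\Lambda-(1-i(d))\tau$. We conclude that
$$
i(d')\ge1,\qquad i(d)=0,\qquad\varphi(d')\le2\tau,\qquad\varphi(d)\le\tau. \tag{13}
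$$

Order $I'$ uniformly at random. Among the distinct carries $D-e_w$ with $\varphi>0$, select those for which all heads of $D$ precede its whole tail. If $D$ has $q$ non-zero entries, $m$ of them heads, this happens with probability $1/\binom qm\ge2^{1-q}$.

Suppose that $d,d'$ are selected and the last head of $d$ comes no later than that of $d'$. Then no head of $d$ lies in the tail of $d'$, so $d-d'\le\mathbf 1$ and (13) applies. Three carries cannot be selected, since the middle one would have both $i=0$ and $i\ge1$. By (12) and (13), the sum of $\varphi$ over the selected carries is therefore at most $3\tau$.

Take expectations, and recall that $D$ occurs at most $2^{k-1-q}$ times. It follows that the sum of $\varphi$ over all carries, with repetitions, is at most $3\cdot2^{k-2}\tau$. Therefore
$$
c\mathbf 1\ge s+2^{k-1}\lambda+(2^{k-1}-1)\Lambda-3\cdot2^{k-2}\tau=s+(2^{k+1}-3)(1-s)+H,
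$$
where
$$
H=(2^k-1)\max(2\rho,6\sigma)+(9\cdot2^{k-2}-6)\min(\sigma,\rho/3).
$$

As a function of $\sigma/s$, the ratio $H/s$ is linear on $[0,1/4]$ and increasing on $[1/4,1/2]$. Its values at $0$ and $1/4$ are $2^{k+1}-2$ and $33\cdot2^{k-4}-3$. The smaller of these is $M_k-1$. Since $s\ge1$ and $M_k\ge2^{k+1}-3$, we obtain
$$
c\mathbf 1\ge(2^{k+1}-3)+s\bigl(M_k-(2^{k+1}-3)\bigr)\ge M_k. \qquad∎
$$

### 5.3 The worst problems and corollaries

**Lemma 8.** *For $n>k$ we have $\alpha_n^{(k)}\le\beta_n^{(k)}\le1-1/(2^{k+1}-1)$. For $k\le3$ we have $\alpha_{k+2}^{(k)}\le1-1/M_k$.*

*Proof.* Let $0<\eta<1/(k+1)$. Take $a_j=c_j=2^j+\eta$ for $j=0,\dots,k$, and let $b$ be the sum of these weights, so that $V=b$. If $n>k+1$, add items heavier than $b$.

A feasible $x$ satisfies $\sum_j2^jx_j\le2^{k+1}-1$. In case of equality it also satisfies $\sum_jx_j\le k+1$. This forces $x_0=\dots=x_k=1$, because the binary expansion is the unique shortest representation of a number as a sum of powers of two. Hence $V_k\le(2^{k+1}-2)(1+\eta)$. Let $\eta\to0$.

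For $k\le3$, take the first $k+2$ items of
$$
a=(6,14,21,42,84),\qquad c=(1,3,6,15,33),
$$
with $b=41,\ 83,\ 167$, respectively. The point $\mathbf 1$ has value $10,\ 25,\ 58$.

Among the first three items, capacity $41$ allows value at most $6$ with one type and at most $9$ with two types. Capacity $83$ allows at most $21$ with two types. Thus $V_1=6$ in the first problem, and $V_2=\max(15+6,\,21)=21$ in the second.

In the third problem, consider a solution with at most three types. If it uses the fifth item, its value is at most $33+21=54$. Otherwise let it use $i$ copies of the fourth item. For $i=3$ its value is at most $45+9=54$. For $i\le2$ its value is at most $15i+\frac27(167-42i)<54$.

The three ratios are therefore at most $3/5$, $21/25$ and $27/29$. ∎

This completes the proofs of Theorems 1 and 2.

**Corollary 1.** *For all $k\ge4$ and $n>k$,*
$$
\frac1{2^{k+1}-1}\le1-\alpha_n^{(k)}\le\frac43\cdot\frac1{2^{k+1}-1}.
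$$

*Proof.* The left inequality is Lemma 8. For the right one, sum (3) over $k,k+2,k+4,\dots$ and use $M_{k+2i}\ge4^iM_k$. ∎

Theorem 1 also gives the following.

**Corollary 2.** *Let $0<\varepsilon<1$. The least number of types that guarantees precision $1-\varepsilon$ in every unbounded subset sum problem is $\lceil\log_2(1+1/\varepsilon)\rceil-1$.*

## 6 Conclusion

For every $k$, we found the guaranteed precision of solutions with $k$ types for the unbounded subset sum problem and for knapsack problems with $k+2$ variables. With $k+2$ variables, examples built on Sylvester's sequence are the worst for $k\le3$, and perturbed powers of two are the worst from $k=4$ on.

For arbitrary objective functions, $k\ge2$ and $n\ge k+3$, we have not determined the exact value. We conjecture that, for all sufficiently large $k$, the left inequality in Corollary 1 is an equality for every $n>k$.
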